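\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\vp}{\varphi}
\newcommand{\tp}{\tilde\varphi}
\newcommand{\pat}{\partial_t}
\newcommand{\pan}{\partial_{\mathbf n}}
\newcommand{\Vd}{\mathbf{V}_{\mathrm{div}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
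\newcommand{\LL}{\mathcal{L}}
\newcommand{\ms}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}[1]{{[#1]}}

\begin{document}

\title[Optimality conditions for a sixth-order Cahn--Hilliard--Brinkman system]{A short proof of the first order optimality conditions for a sixth-order Cahn--Hilliard--Brinkman system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main results of M.~Bag on the distributed control of a Brinkman flow coupled with a sixth-order Cahn--Hilliard equation. These are the Fr\'echet differentiability of the control-to-state operator and the first order optimality conditions for a cost with an $L^1$ term of weight $\kappa\ge0$. As in her work, the domain is smooth and three-dimensional, viscosity and mobility are constant, and the potential is of class $C^5$ and obeys growth conditions. The drag coefficient is locally Lipschitz and is assumed differentiable almost everywhere along the state in question. Both results follow from the invertibility of one linear operator, which we obtain from a Neumann series. Neither the linearized system, nor the remainder, nor the adjoint system needs a Galerkin scheme or an energy estimate. Two supplementary assertions of the original paper, on the regularity of one adjoint component and on the norm in the sparsity bound, are shown to be false and are replaced by correct ones.
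\end{abstract}

\maketitle

\section{Introduction}

A phase-field energy that penalizes the curvature of interfaces leads to a Cahn--Hilliard equation of order six. Colli, Gilardi, Signori and Sprekels \cite{CGSS25} coupled this equation with a Brinkman flow, and the control of the coupled system by a body force was studied in \cite{Bag} and \cite{CGSS26}. The purpose of this note is to show that the first order theory of this control problem reduces to one elementary statement about the operator $\pat-\Delta^3$.

\subsection{Model and problem description}
Fix a bounded smooth domain $\Omega\subset\R^3$ and $T>0$, and write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. The velocity $\bv$, the pressure $p$, the order parameter $\vp$ and the potentials $\mu,w$ satisfy
\begin{equation}\label{state}
\left\{
\begin{aligned}
&-\eta\Delta\bv+\lambda(\vp)\bv+\nabla p=\mu\nabla\vp+\bg,\qquad \operatorname{div}\bv=0,\\
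&\pat\vp+\bv\cdot\nabla\vp-\Delta\mu=S(\vp),\\
&-\Delta w+(f'(\vp)+\nu)w=\mu,\\
&-\Delta\vp+f(\vp)=w
\end{aligned}
\right.
\end{equation}
in $Q$, together with
\begin{equation}\label{bc}
\bv=0,\quad \pan\mu=\pan w=\pan\vp=0\quad\text{on }\Sigma,\qquad \vp(0)=\vp_0 .
\end{equation}
The control $\bg$ belongs to $\U=L^2(Q;\R^3)$, and $\U_{ad}=\{\bg:\|\bg\|_\U\le M\}$ with $M>0$. Given $\beta_1,\dots,\beta_4,\kappa\ge0$ and targets $\bv_Q\in\U$, $\vp_Q\in L^2(Q)$, $\vp_T\in L^2(\Omega)$, put
\[
J=\frac{\beta_1}2\int_Q|\bv-\bv_Q|^2+\frac{\beta_2}2\int_Q|\vp-\vp_Q|^2+\frac{\beta_3}2\int_\Omega|\vp(T)-\vp_T|^2+\frac{\beta_4}2\int_Q|\bg|^2,\qquad j(\bg)=\int_Q|\bg|.
\]
The problem posed in \cite{Bag} is
\[
\textbf{(CP)}\qquad\text{minimize }\J=J+\kappa j\ \text{ over }\bg\in\U_{ad},\ \text{ subject to \eqref{state}--\eqref{bc}.}
\]

\subsection{State of the art and novelty}
The central results of \cite{Bag} are the Fr\'echet differentiability of the control-to-state operator (Theorem 3.3 there) and the optimality system (Theorems 4.4, 4.6 and 4.8 there). The linearized system is solved by a Galerkin scheme and a coupled energy estimate. A second estimate of the same kind bounds the Taylor remainder, starting from the stability inequality of \cite{CGSS25}. Two abstract multiplier rules then cover the cases $\kappa=0$ and $\kappa>0$. The closest other work is \cite{CGSS26}, which has a stress-free boundary and box constraints. It treats in separate steps an improved stability inequality, the linearized system, the differentiability and the adjoint system.

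We replace all these steps by one. If $y$ and $\tilde y$ are the states for the controls $\bg$ and $\bg+\bu$, then
\[
\LL_{\tp}(\tilde y-y)=(\bu,0,0,0)
\]
holds exactly, where $\LL_{\tp}$ is a linear operator whose coefficients contain difference quotients of the nonlinearities. Three of the four equations of this linear system can be solved one after another. What is left is $\pat-\Delta^3$ plus a term of lower order, so $\LL_{\tp}$ is invertible by a Neumann series. Differentiability follows because the coefficients converge as $\bu\to0$, and the adjoint state is obtained by transposing the inverse. The cancellations between the flow and the phase field play no part. About the nonlinear system we use only that it has a unique solution, bounded on bounded sets of controls.

The tools are classical. Writing an increment as a continuous slope times the increment of the variable is Hadamard's lemma, or Carath\'eodory's form of the derivative \cite{AD}. Deriving an optimality system from an invertible linearization and its transpose is the scheme of \cite{Lions} and \cite[Section 1.6]{HPUU}; see \cite{ST} for the implicit function theorem in phase-field control. Lemma \ref{lem:par} is an elementary case of the perturbation theory of maximal regularity \cite{Amann,ACFP}, and the sparsity argument goes back to \cite{Stadler}. Our contribution is the reduction of the present system to these tools, in spaces chosen so that one list of product estimates serves every step.

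We prove the results under the hypotheses (A1)--(A5) of \cite{Bag}, and obtain differentiability in the full norm of the solution class. Our statements differ from the printed ones in three respects.
\begin{enumerate}
\item The statements in \cite{Bag} contain $\lambda'(\vp)$, although $\lambda$ is only assumed locally Lipschitz; the proof there uses $\lambda\in C^2$, and \cite{CGSS26} assumes $\lambda\in C^1$. We require only that $\lambda'(\vp)$ be defined almost everywhere in $Q$. This is condition \eqref{D}.
\item In \cite[Theorems 4.4 and 4.8]{Bag} the last adjoint component $w^a$ is placed in $L^2(0,T;W)$, where $W\subset H^2(\Omega)$ is defined below. This is false in general. We obtain $w^a\in L^2(0,T;W')$, and the stated regularity for the other three components.
\item The sparsity bound of \cite[Theorem 4.9]{Bag} is false in the norm of $L^2(Q)$. We prove it in $L^\infty(Q)$, and correct a sign in the accompanying projection formula.
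\end{enumerate}
The counterexamples are in Remark \ref{rem:counter}.

\subsection{Organization of the paper}
Section 2 sets up the spaces and states the well-posedness theorem. Section 3 inverts the linear operator and deduces differentiability, and Section 4 derives the optimality conditions. Well-posedness is quoted in \cite{Bag} from \cite{CGSS25}, where the velocity has a different boundary condition, so we verify it for \eqref{bc} in an appendix. The letter $C$ stands for positive constants that may vary from line to line.

\section{Notation, assumptions and preliminaries}

Let $H=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$, let $V=H^1(\Omega)$ and $W=\{z\in H^2(\Omega):\pan z=0\}$, and let $\Vd$ be the space of divergence-free fields in $H^1_0(\Omega;\R^3)$. We abbreviate $L^p(0,T;Y)$ to $L^p(Y)$, and likewise $H^1(0,T;Y)$ to $H^1(Y)$ and $C([0,T];Y)$ to $C(Y)$. Throughout, $\vp_0\in W$ and the following hold.
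\begin{itemize}
\item[(A1)] $\eta>0$ is constant, and the mobility equals $1$.
\item[(A2)] $\lambda:\R\to\R$ is locally Lipschitz and $0<\lambda_*\le\lambda\le\lambda^*$.
\item[(A3)] $\nu,\sigma\in\R$ and $S(s)=-\sigma s+h(s)$, with $h\in C^2(\R)$ bounded and Lipschitz.
\item[(A4)] $f=F'$ with $F\in C^5(\R)$, and $f(s)/s\to+\infty$ as $|s|\to\infty$.
\item[(A5)] $f'(s)\ge-C_1$, $|F(s)|\le C_2(|sf(s)|+1)$ and $|sf'(s)|\le C_3(|f(s)|+1)$ for all $s\in\R$.
\end{itemize}
The first inequality in (A5) is printed in \cite{Bag} without the minus sign. We use the weaker form of \cite{CGSS25}, which allows double-well potentials.

Let $A=-\Delta$ with Neumann conditions, with eigenvalues $0=\alpha_1<\alpha_2\le\cdots$ and orthonormal eigenfunctions $e_i$. For $s\in\R$, let $D_s$ be the space of $z=\sum z_ie_i$ with
\[
\|z\|_s^2=\sum_i(1+\alpha_i)^sz_i^2<\infty .
\]
Then $D_0=H$, $D_1=V$, $D_2=W$, $D_{-s}=D_s'$, and $A:D_s\to D_{s-2}$ is bounded. By elliptic regularity, $D_3=H^3(\Omega)\cap W$ and $D_s=\{z\in H^s(\Omega):z,\Delta z\in W\}$ for $s=4,5$, with equivalent norms. H\"older's inequality gives $\|z\|_{s+1}^3\le\|z\|_s^2\|z\|_{s+3}$ and $\|z\|_{s+2}^3\le\|z\|_s\|z\|_{s+3}^2$. Hence
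\begin{equation}\label{interp}
\|z\|_{L^6(D_{s+1})}^3\le\|z\|_{L^\infty(D_s)}^{2}\|z\|_{L^2(D_{s+3})},\qquad
\|z\|_{L^3(D_{s+2})}^3\le\|z\|_{L^\infty(D_s)}\|z\|_{L^2(D_{s+3})}^{2}.
\end{equation}
For $k\in\{0,1\}$ we set
\begin{align*}
X_k&=H^1(D_{k-2})\cap L^2(D_{k+4}),\\
\V_k&=L^2(\Vd)\times X_k\times L^2(D_k)\times L^2(D_{k+2}),\\
\Y_k&=L^2(\Vd')\times L^2(D_{k-2})\times L^2(D_k)\times L^2(D_{k+2}).
\end{align*}
The embedding $X_k\subset C(D_{k+1})$ is continuous \cite[Chapter 1, Theorem 3.1]{LM}. We denote by $\V_k^0$ the subspace of $\V_k$ in which the second component vanishes at $t=0$. Finally, let
\[
Z=L^\infty(D_1)\cap L^2(D_4),\qquad \M=C(W^{1,4})\cap L^3(D_3).
\]
Thus $X_1\subset X_0\subset Z\subset L^6(D_2)\cap L^3(D_3)$.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(i)] Whenever the right-hand sides are finite,
\[
\|ab\|_1\le C\|a\|_{W^{1,4}}\|b\|_1,\qquad
\|ab\|_3\le C\big(\|a\|_{W^{1,4}}\|b\|_3+\|a\|_3\|b\|_{W^{1,4}}\big).
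\]
\item[(ii)] The map $z\mapsto q(z)$ is continuous, and bounded on bounded sets, from $C(W^{1,4})$ to itself if $q\in C^1(\R)$, and from $\M$ to itself if $q\in C^3(\R)$. In the latter case, $\|q(z)\|_3\le C_R(1+\|z\|_3)$ for all $z\in D_3$ with $\|z\|_{W^{1,4}}\le R$.
\item[(iii)] The embedding $X_1\subset\M$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $H^2\subset W^{1,4}\subset C(\overline\Omega)$ and $H^1\subset L^4$. Products and compositions preserve the condition $\pan z=0$.

(i) In every term of the Leibniz formula of order at most three, one factor carries at most one derivative. Estimate the term in $L^\infty\times L^2$ if this factor carries none, and in $L^4\times L^4$ if it carries one. This gives the second inequality. For the first, estimate $ab$ and $a\nabla b$ in $L^\infty\times L^2$, and $b\nabla a$ in $L^4\times L^4$.

(ii) The functions $q^{(m)}(z)$ depend continuously on $z$ in $C(\overline Q)$, so the first claim follows from $\nabla q(z)=q'(z)\nabla z$. The third derivatives of $q(z)$ are sums of terms of the types
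\[
q'(z)\nabla^3z,\qquad q''(z)\nabla z\,\nabla^2z,\qquad q'''(z)(\nabla z)^3 .
\]
For $z\in\M$ we have $\nabla z\in L^\infty(L^4)\cap L^3(L^\infty)$ and $\nabla^2z\in L^3(L^4)$. So the expressions multiplying $q^{(m)}(z)$ are bounded multilinear maps from $\M$ to $L^3(L^2)$, and the same holds for the derivatives of lower order. The same estimates at a fixed time give the last inequality.

(iii) A bounded set in $X_1$ is bounded in $L^\infty(W)\cap H^1(V')$, and $W\subset W^{1,4}$ is compact. By the Aubin--Lions--Simon lemma \cite[Corollary 4]{Simon}, the set is relatively compact in $C(W^{1,4})$. By \eqref{interp} with $s=1$, it is then relatively compact in $L^3(D_3)$.
\end{proof}

\begin{definition}
A \emph{weak solution} is a quadruplet $y=(\bv,\vp,\mu,w)\in\V_1$ with $\vp(0)=\vp_0$ that satisfies \eqref{state}. Here the first equation is tested with fields in $\Vd$, and $-\Delta$ is read as $A$ in the other three.
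\end{definition}

This is the class of \cite[Definition 2.3]{Bag}, because the equation $w=A\vp+f(\vp)$ gives both $w\in L^\infty(H)$ and $\pan\Delta\vp=0$. By \eqref{interp} with $s=0$, we also have $w\in L^6(D_1)$.

\begin{theorem}[cf.\ {\cite[Theorem 2.1]{CGSS25}}]\label{thm:wp}
For each $\bg\in\U$ there is exactly one weak solution $\ms(\bg)$. The control-to-state operator $\ms:\U\to\V_1$ is bounded on bounded sets.
\end{theorem}

A proof for the boundary conditions \eqref{bc} is given in Appendix \ref{app}.

\begin{lemma}\label{lem:weak}
If $\bg_n\rightharpoonup\bg$ in $\U$, then $\ms(\bg_n)\rightharpoonup\ms(\bg)$ in $\V_1$, and the second components converge strongly in $\M$.
\end{lemma}

\begin{proof}
Any subsequence of $\ms(\bg_n)=(\bv_n,\vp_n,\mu_n,w_n)$ has a further subsequence that converges weakly in $\V_1$. Along it, $\vp_n$ converges in $\M$ by Lemma \ref{lem:calc}(iii). Hence $\lambda(\vp_n)$, $S(\vp_n)$, $f(\vp_n)$ and $f'(\vp_n)$ converge uniformly, and $\nabla\vp_n$ converges in $L^\infty(L^4)$. Each nonlinear term of \eqref{state} is one of these functions, possibly multiplied by a factor that converges weakly in $L^2(Q)$. So the limit is a weak solution for $\bg$, and it equals $\ms(\bg)$ by uniqueness.
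\end{proof}

\section{Differentiability of the control-to-state operator}

\subsection{Linearized system}
We begin with the scalar equation to which everything will be reduced.

\begin{lemma}\label{lem:par}
Let $K:Z\to L^2(D_{-1})$ be a bounded linear operator that commutes with multiplication by $e^{\gamma t}$ for all $\gamma\in\R$. Let $k\in\{0,1\}$ and $r\in L^2(D_{k-2})$. Then the problem
\[
\pat\psi+A^3\psi+K\psi=r,\qquad\psi(0)=0,
\]
has a unique solution $\psi\in X_k$. Moreover $\|\psi\|_{X_k}\le C\|r\|_{L^2(D_{k-2})}$, where $C$ depends only on $T$ and on a bound for $\|K\|$.
\end{lemma}

\begin{proof}
For $\gamma\ge1$, let $\chi=E_\gamma r$ be the solution of $\pat\chi+(A^3+\gamma)\chi=r$, $\chi(0)=0$. With $m_i=\alpha_i^3+\gamma$, its coefficients are $\chi_i(t)=\int_0^te^{-m_i(t-s)}r_i(s)\,ds$. Young's convolution inequality gives
\[
\|\chi_i\|_{L^2(0,T)}\le m_i^{-1}\|r_i\|_{L^2(0,T)},\qquad
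\|\chi_i\|_{L^\infty(0,T)}\le m_i^{-1/2}\|r_i\|_{L^2(0,T)} .
\]
Since $4m_i\ge(1+\alpha_i)^3$ and $\chi_i'=r_i-m_i\chi_i$, the operator $E_\gamma:L^2(D_{k-2})\to X_k$ is bounded. Since also $m_i\ge\gamma$, we have $4m_i\ge\gamma^{1/6}(1+\alpha_i)^{5/2}$ and $2m_i^{1/2}\ge\gamma^{1/6}(1+\alpha_i)$. Summing over $i$ yields
\[
\|E_\gamma r\|_Z\le6\gamma^{-1/6}\|r\|_{L^2(D_{-1})}\qquad\text{for }r\in L^2(D_{-1}).
\]
Fix $\gamma$ so large that $E_\gamma K$ has norm at most $1/2$ on $Z$. For $\chi=e^{-\gamma t}\psi$, the problem reads
\[
\chi=E_\gamma(e^{-\gamma t}r-K\chi).
\]
By the Neumann series, this equation has a unique solution in $Z$, and $\|\chi\|_Z\le C\|r\|_{L^2(D_{k-2})}$. As $K\chi\in L^2(D_{-1})\subset L^2(D_{k-2})$, the equation itself shows that $\chi\in X_k$, with the stated bound.
\end{proof}

Now fix a weak solution $y=(\bv,\vp,\mu,w)$ and a function $\tp\in\M$. For $q\in\{\lambda,S,f,f'\}$, define the difference quotient
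\[
\dd{q}=\frac{q(\tp)-q(\vp)}{\tp-\vp}\quad\text{where }\tp\ne\vp,\qquad \dd{q}=q'(\vp)\quad\text{where }\tp=\vp .
\]
Here $\lambda'$ is given the value $0$ at points where it does not exist. All these quotients belong to $L^\infty(Q)$, and
\begin{equation}\label{had}
\dd{q}=\int_0^1q'\big(\vp+s(\tp-\vp)\big)\,ds\qquad\text{for }q=S,f,f'.
\end{equation}
We introduce the linear operator
\begin{equation}\label{L}
\LL_{\tp}\begin{pmatrix}\bw\\ \psi\\ \theta\\ \xi\end{pmatrix}=
\begin{pmatrix}
-\eta\Delta\bw+\lambda(\tp)\bw+\dd{\lambda}\bv\,\psi-\theta\nabla\tp-\mu\nabla\psi\\
\pat\psi+A\theta+\bw\cdot\nabla\tp+\bv\cdot\nabla\psi-\dd{S}\psi\\
A\xi+(f'(\tp)+\nu)\xi+\dd{f'}w\,\psi-\theta\\
A\psi+\dd{f}\psi-\xi
\end{pmatrix},
\end{equation}
whose first row is regarded as a functional on $\Vd$. It has two uses. For $\tp=\vp$ the quotients are derivatives, and
\begin{equation}\label{lin}
\LL_\vp(\bw,\psi,\theta,\xi)=(\bu,0,0,0),\qquad\psi(0)=0,
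\end{equation}
is the linearized system of \cite{Bag}. On the other hand, if $y$ and $\tilde y=(\tilde\bv,\tp,\tilde\mu,\tilde w)$ are weak solutions for $\bg$ and $\bg+\bu$, then subtracting the two copies of \eqref{state} gives
\begin{equation}\label{secant}
\LL_{\tp}(\tilde y-y)=(\bu,0,0,0),\qquad\tilde y-y\in\V_1^0 .
\end{equation}

\begin{proposition}\label{prop:iso}
For $k\in\{0,1\}$, the operator $\LL_{\tp}:\V_k^0\to\Y_k$ is an isomorphism. The norm of its inverse stays bounded when $\|y\|_{\V_1}$ and $\|\tp\|_\M$ do. In particular, \eqref{lin} has a unique solution in $\V_1^0$ for every $\bu\in\U$.
\end{proposition}

\begin{proof}
\textbf{Products.} The following table lists all the products in \eqref{L}.
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l|l}
\text{coefficient}&\text{lies in}&\text{multiplies}&\text{product lies in}\\ \hline
\lambda(\tp),\ \dd{S}&L^\infty(Q)&\bw,\psi\in L^2(L^2)&L^2(L^2)\\
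\dd{\lambda}\bv&L^2(L^2)&\psi\in L^\infty(L^4)&L^2(L^{4/3})\\
\nabla\tp&L^\infty(L^4)&\bw,\theta\in L^2(L^2)&L^2(L^{4/3})\\
\mu,\ \bv&L^2(L^4)&\nabla\psi\in L^\infty(L^2)&L^2(L^{4/3})\\
f'(\tp)+\nu&L^\infty(W^{1,4})&\xi\in L^2(D_1)&L^2(D_1)\\
\dd{f'}w&L^6(D_1)&\psi\in L^3(D_3)&L^2(D_1)\\
\dd{f}&\M&\psi\in L^6(D_2)\cap L^3(D_3)&L^2(D_3)
\end{array}
\end{equation}
The second column follows from \eqref{had} and Lemma \ref{lem:calc}, because $f'\in C^3$, $f''\in C^1$ and $w\in L^6(D_1)$. Each line is a bounded bilinear map, by H\"older's inequality and, in the last three lines, Lemma \ref{lem:calc}(i). All the norms of $\psi$ in the third column are controlled by $\|\psi\|_Z$. Since $L^{4/3}$ maps continuously into $D_{-1}$ and $\Vd'$, the operator $\LL_{\tp}:\V_k^0\to\Y_k$ is bounded.

\textbf{Elimination.} Let $r=(r_1,r_2,r_3,r_4)\in\Y_k$, and consider $\LL_{\tp}(\bw,\psi,\theta,\xi)=r$. By the Lax--Milgram lemma, $B=-\eta\Delta+\lambda(\tp)$ is an isomorphism from $L^2(\Vd)$ onto $L^2(\Vd')$. So, for given $\psi\in X_k$, the fourth, third and first rows determine in turn $\xi\in L^2(D_{k+2})$, $\theta\in L^2(D_k)$ and $\bw\in L^2(\Vd)$, as bounded linear functions of $(\psi,r)$. Split them accordingly as $\xi=\xi_\psi+\xi_r$, $\theta=\theta_\psi+\theta_r$ and $\bw=\bw_\psi+\bw_r$. Explicitly,
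\begin{gather*}
\xi_\psi=A\psi+\dd{f}\psi,\qquad\theta_\psi=A^2\psi+P\psi,\qquad
\bw_\psi=B^{-1}\big(\theta_\psi\nabla\tp+\mu\nabla\psi-\dd{\lambda}\bv\,\psi\big),\\
\text{where}\quad P\psi=A(\dd{f}\psi)+(f'(\tp)+\nu)\xi_\psi+\dd{f'}w\,\psi .
\end{gather*}
These formulas make sense for all $\psi\in Z$, and \eqref{table} gives, one term after another,
\[
\|\xi_\psi\|_{L^2(D_2)}+\|P\psi\|_{L^2(D_1)}+\|\theta_\psi\|_{L^2(H)}+\|\bw_\psi\|_{L^2(\Vd)}\le C\|\psi\|_Z .
\]
Consequently,
\[
K\psi=AP\psi+\bw_\psi\cdot\nabla\tp+\bv\cdot\nabla\psi-\dd{S}\psi
\]
defines a bounded operator $K:Z\to L^2(D_{-1})$. It commutes with $e^{\gamma t}$, because $A$, $\nabla$, $B^{-1}$ and all multiplications do. The remaining second row is
\[
\pat\psi+A^3\psi+K\psi=r_2-A\theta_r-\bw_r\cdot\nabla\tp,\qquad\psi(0)=0 .
\]
Its right-hand side is bounded in $L^2(D_{k-2})$ by $C\|r\|_{\Y_k}$. Lemma \ref{lem:par} gives exactly one solution $\psi\in X_k$, and hence exactly one preimage of $r$, of norm at most $C\|r\|_{\Y_k}$. The constants depend on $y$ and $\tp$ only through bounds for the norms in the second column of \eqref{table}.
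\end{proof}

\subsection{Differentiability of \texorpdfstring{$\ms$}{S}}
The coefficient $\lambda'(\vp)$ in \eqref{lin} has its usual meaning when
\begin{equation}\label{D}
\lambda\text{ is differentiable at }\vp(x,t)\text{ for a.e. }(x,t)\in Q.\tag{D}
\end{equation}
If $\lambda$ is differentiable, then every state satisfies \eqref{D}.

\begin{theorem}\label{thm:diff}
Assume \textup{(A1)--(A5)} and $\vp_0\in W$. Let $\bg\in\U$, and suppose that $y=\ms(\bg)=(\bv,\vp,\mu,w)$ satisfies \eqref{D}. Then $\ms:\U\to\V_1$ is Fr\'echet differentiable at $\bg$, and
\[
\ms'(\bg)\bu=\LL_\vp^{-1}(\bu,0,0,0)
\]
is the solution of the linearized system \eqref{lin}. In particular, $\bg\mapsto(\bv,\vp)$ is Fr\'echet differentiable at $\bg$ with values in $L^2(\Vd)\times\big(C(W)\cap L^2(H^5(\Omega))\cap H^1(V')\big)$.
\end{theorem}

\begin{proof}
Let $\bu\to0$ in $\U$ along a sequence, and let $\tilde y=\ms(\bg+\bu)$ have second component $\tp$. By Lemma \ref{lem:weak}, $\tp\to\vp$ in $\M$, and hence uniformly.

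Each coefficient in \eqref{table} then converges, in the space listed next to it, to its value for $\tp=\vp$. For $\dd{\lambda}\bv$ this is dominated convergence, since $\dd{\lambda}$ is uniformly bounded and tends to $\lambda'(\vp)$ a.e.\ by \eqref{D}. For the others it follows from the continuity of $\lambda$, from \eqref{had} and from Lemma \ref{lem:calc}. Therefore $\LL_{\tp}\to\LL_\vp$ in the norm of operators from $\V_1^0$ to $\Y_1$.

Inversion is continuous on the set of isomorphisms, so \eqref{secant} and Proposition \ref{prop:iso} give
\[
\big\|\tilde y-y-\LL_\vp^{-1}(\bu,0,0,0)\big\|_{\V_1}
=\big\|(\LL_{\tp}^{-1}-\LL_\vp^{-1})(\bu,0,0,0)\big\|_{\V_1}=o(\|\bu\|_\U).\qedhere
\]
\end{proof}

\begin{remark}
The boundary condition for the velocity entered only through Theorem \ref{thm:wp} and the coercivity of $B$. For the stress-free problem of \cite{CGSS26}, these are provided by \cite[Theorem 2.1]{CGSS25} and Korn's inequality. So Theorem \ref{thm:diff} holds for that problem too, under (A1)--(A5) and \eqref{D}, with the same proof.
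\end{remark}

\section{The optimal control problem}

Let $\tilde J(\bg)$ be the value of $J$ at $(\ms(\bg),\bg)$. Then \textbf{(CP)} asks to minimize $\tilde J+\kappa j$ over $\U_{ad}$.

\subsection{Existence of an optimal control}

\begin{theorem}
If \textup{(A1)--(A5)} hold and $\vp_0\in W$, then \textup{\textbf{(CP)}} has a solution.
\end{theorem}

\begin{proof}
We use the direct method, as in \cite{Bag,CGSS26}. A minimizing sequence has a subsequence that converges weakly to some $\bg^*\in\U_{ad}$. By Lemma \ref{lem:weak}, the states converge weakly to $\ms(\bg^*)$. The functional $\J$ is convex and continuous on $\V_1\times\U$, hence weakly lower semicontinuous, and so $\bg^*$ is a minimizer.
\end{proof}

\subsection{The optimality system}
Let $\bg^*\in\U$ and $\ms(\bg^*)=(\bv^*,\vp^*,\mu^*,w^*)$. The adjoint system of \cite{Bag}, with the multiplier of the cost equal to $1$, is
\begin{equation}\label{adj}
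\left\{
\begin{aligned}
&-\eta\Delta\bv^a+\lambda(\vp^*)\bv^a+\vp^a\nabla\vp^*-\nabla p^a=-\beta_1(\bv^*-\bv_Q),\qquad\operatorname{div}\bv^a=0,\\
&-\pat\vp^a-\Delta w^a+f'(\vp^*)w^a+R=-\beta_2(\vp^*-\vp_Q),\\
&\mu^a=-\Delta\vp^a-\bv^a\cdot\nabla\vp^*,\\
&w^a=-\Delta\mu^a+(f'(\vp^*)+\nu)\mu^a,\\
&\bv^a=0,\quad\pan\vp^a=\pan\mu^a=\pan w^a=0\ \text{ on }\Sigma,\qquad\vp^a(T)=-\beta_3(\vp^*(T)-\vp_T),
\end{aligned}
\right.
\end{equation}
where
\[
R=\lambda'(\vp^*)\bv^*\cdot\bv^a+\bv^a\cdot\nabla\mu^*-\bv^*\cdot\nabla\vp^a-S'(\vp^*)\vp^a+f''(\vp^*)w^*\mu^a .
\]
We look for $\wp=(\bv^a,\vp^a,\mu^a,w^a)$ in
\[
\Y_0'=L^2(\Vd)\times L^2(W)\times L^2(H)\times L^2(W').
\]
As before, the first equation is tested with fields in $\Vd$, and $-\Delta$ with its Neumann condition is read as $A$. The second equation and the final condition are understood in the weak form
\begin{equation}\label{adjweak}
\int_0^T\Big(\langle\pat\psi,\vp^a\rangle+\langle w^a,A\psi+f'(\vp^*)\psi\rangle+\int_\Omega R\psi\Big)\,dt
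=-\beta_2\int_Q(\vp^*-\vp_Q)\psi-\beta_3\big(\vp^*(T)-\vp_T,\psi(T)\big)
\end{equation}
for all $\psi\in X_0$ with $\psi(0)=0$. Taking $\psi=\zeta(t)z$ with $z\in D_4$ shows that \eqref{adjweak} implies the second equation in $L^1(D_{-4})$, and then the final condition in $D_{-4}$.

\begin{theorem}\label{thm:adj}
Assume \textup{(A1)--(A5)} and $\vp_0\in W$, and let $\ms(\bg^*)$ satisfy \eqref{D}. Then \eqref{adj} has a unique solution $\wp\in\Y_0'$. Moreover, $\tilde J$ is Fr\'echet differentiable at $\bg^*$, with gradient $\beta_4\bg^*-\bv^a$.
\end{theorem}

\begin{proof}
The derivative of $J$ with respect to the state is the functional
\[
\ell(\bw,\psi,\theta,\xi)=\beta_1\int_Q(\bv^*-\bv_Q)\cdot\bw+\beta_2\int_Q(\vp^*-\vp_Q)\psi+\beta_3\big(\vp^*(T)-\vp_T,\psi(T)\big),
\]
which is bounded on $\V_0^0$. By Proposition \ref{prop:iso} with $k=0$, the functional $\wp=-\ell\circ\LL_{\vp^*}^{-1}$ is the only element of $\Y_0'$ such that
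\begin{equation}\label{transp}
\langle\wp,\LL_{\vp^*}z\rangle=-\ell(z)\qquad\text{for all }z=(\bw,\psi,\theta,\xi)\in\V_0^0 .
\end{equation}
This identity is the system \eqref{adj}. Indeed, keeping only $\bw$, only $\theta$ or only $\xi$ different from zero gives the first, third or fourth equation. Keeping only $\psi$ gives \eqref{adjweak}, because $\bv^*(t),\bv^a(t)\in\Vd$ implies
\[
-\int_\Omega\mu^*\nabla\psi\cdot\bv^a=\int_\Omega(\bv^a\cdot\nabla\mu^*)\psi,\qquad
\int_\Omega(\bv^*\cdot\nabla\psi)\vp^a=-\int_\Omega(\bv^*\cdot\nabla\vp^a)\psi .
\]
Finally, Theorem \ref{thm:diff} and the chain rule give
\[
\tilde J'(\bg^*)\bu=\ell\big(\LL_{\vp^*}^{-1}(\bu,0,0,0)\big)+\beta_4\int_Q\bg^*\cdot\bu=\int_Q(\beta_4\bg^*-\bv^a)\cdot\bu.\qedhere
\]
\end{proof}

\subsection{First order necessary optimality condition for \texorpdfstring{$\kappa\ge0$}{nonnegative kappa}}
The subdifferential of $j$ on $\U$ is
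\[
\partial j(\bg)=\{\varsigma\in\U:\ |\varsigma|\le1\text{ and }\varsigma\cdot\bg=|\bg|\text{ a.e. in }Q\}.
\]

\begin{theorem}\label{thm:opt}
Assume \textup{(A1)--(A5)}, $\vp_0\in W$ and $\kappa\ge0$. Let $\bg^*$ be a local solution of \textup{\textbf{(CP)}} whose state satisfies \eqref{D}, and let $\wp\in\Y_0'$ solve \eqref{adj}. Then there is $\varsigma\in\partial j(\bg^*)$ such that
\begin{equation}\label{VI}
\int_Q(\beta_4\bg^*+\kappa\varsigma-\bv^a)\cdot(\bg-\bg^*)\ge0\qquad\text{for all }\bg\in\U_{ad}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] There is a number $\lambda_1\ge0$ with
\begin{equation}\label{KKT}
(\beta_4+2\lambda_1)\bg^*+\kappa\varsigma=\bv^a,\qquad\lambda_1\big(\|\bg^*\|_\U^2-M^2\big)=0 .
\end{equation}
\item[(ii)] We have $|\bv^a|\le\kappa$ a.e.\ on $\{\bg^*=0\}$. In particular, $\|\bv^a\|_{L^\infty(Q)}\le\kappa$ if $\bg^*=0$.
\item[(iii)] If $\beta_4>0$, then $\bg^*$ is the orthogonal projection of $\beta_4^{-1}(\bv^a-\kappa\varsigma)$ onto $\U_{ad}$, and the sets $\{\bg^*=0\}$ and $\{|\bv^a|\le\kappa\}$ agree up to a null set.
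\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bg\in\U_{ad}$. For small $s>0$, local optimality and the convexity of $j$ give
\[
0\le s^{-1}\big(\tilde J(\bg^*+s(\bg-\bg^*))-\tilde J(\bg^*)\big)+\kappa\big(j(\bg)-j(\bg^*)\big).
\]
Let $s\to0$. By Theorem \ref{thm:adj}, $\bv^a-\beta_4\bg^*$ is a subgradient at $\bg^*$ of the sum of $\kappa j$ and the indicator function of $\U_{ad}$. Since $j$ is convex and continuous on $\U$, the subdifferential of this sum is the sum of the subdifferentials \cite[Chapter I, Proposition 5.6]{ET}. So, for some $\varsigma\in\partial j(\bg^*)$, the element $\bv^a-\beta_4\bg^*-\kappa\varsigma$ lies in the normal cone of $\U_{ad}$ at $\bg^*$. This is \eqref{VI}, and for $\beta_4>0$ it is also the projection formula.

The normal cone of the ball $\U_{ad}$ is $\{0\}$ at an interior point, and consists of the nonnegative multiples of $\bg^*$ at a boundary point. This gives \eqref{KKT}. Where $\bg^*=0$, it follows that $|\bv^a|=\kappa|\varsigma|\le\kappa$. Where $\bg^*\ne0$, we have $\varsigma=\bg^*/|\bg^*|$, so $|\bv^a|=(\beta_4+2\lambda_1)|\bg^*|+\kappa$, which exceeds $\kappa$ if $\beta_4>0$.
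\end{proof}

For $\kappa=0$, the relations \eqref{transp} and \eqref{KKT} say that the Lagrangian of \cite[Section 4.2]{Bag} is stationary in the state and in the control, with multipliers $\lambda_0=1$, $\lambda_1$ and $\wp$.

\begin{remark}\label{rem:counter}
We show that the two assertions mentioned in the Introduction fail. Take $F(s)=s^4/4+s^2/2$, $\lambda\equiv1$, $S\equiv0$, $\nu=0$ and $\vp_0=0$. For every control, $\vp=\mu=w=0$ and $\bv$ depends linearly on $\bg$. Thus \textbf{(CP)} is convex.

(a) Let $\beta_1=\beta_2=0$ and $\beta_3=\beta_4=1$. Then $\bg^*=0$ is optimal and $\bv^*=\bv^a=0$. Solving \eqref{adj} mode by mode gives
\[
\vp^a(t)=e^{-(T-t)A(A+1)^2}\vp_T,\qquad w^a=A(A+1)\vp^a .
\]
For large $i$, the contribution of the $i$-th mode to $\|w^a\|_{L^2(W)}^2$ is comparable to $\alpha_i^3(\vp_T,e_i)^2$. Hence $w^a\notin L^2(W)$ whenever $\vp_T\in H\setminus D_3$.

(b) Let $\beta_1=\beta_4=1$, $\beta_2=\beta_3=0$ and $\kappa>0$. Choose a divergence-free $\bz\in C_c^\infty(\Omega;\R^3)$ with $\max|\bz|=\kappa$, and put $\bv_Q=-\eta\Delta\bz+\bz$. At $\bg^*=0$ we find $\bv^a=\bz$, so \eqref{VI} holds with $\varsigma=\bz/\kappa$. By convexity, $\bg^*=0$ is optimal. But $\|\bv^a\|_{L^2(Q)}=T^{1/2}\|\bz\|$, which exceeds $\kappa$ for large $T$.
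\end{remark}

\appendix
\section{The state system with the no-slip condition}\label{app}

We prove Theorem \ref{thm:wp}. Proposition \ref{prop:iso} concerns a given weak solution and does not use that theorem. Uniqueness therefore follows from \eqref{secant} with $\bu=0$. For existence we use the energy method, as is done in \cite{CGSS25} for the stress-free condition.

\textbf{Approximation.} Let $\Pi_n$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_n\}$. It has norm one on every $D_s$. We seek $\vp_n$ with values in this span such that $\vp_n(0)=\Pi_n\vp_0$ and
\[
\pat\vp_n+A\mu_n=\Pi_n\big(S(\vp_n)-\bv_n\cdot\nabla\vp_n\big).
\]
Here $w_n=A\vp_n+f(\vp_n)$, $\mu_n=\Pi_n\big(Aw_n+(f'(\vp_n)+\nu)w_n\big)$, and $\bv_n(t)\in\Vd$ is the Lax--Milgram solution of the first equation of \eqref{state} with data $\vp_n(t)$, $\mu_n(t)$, $\bg(t)$. This is an ordinary differential equation of Carath\'eodory type, so it has a maximal solution. We drop the index $n$. The constants below depend only on the data and on a bound for $\|\bg\|_\U$.

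\textbf{A priori estimates.} Put
\[
\mathcal E=\frac12\|w\|^2+\nu\int_\Omega\Big(\frac12|\nabla\vp|^2+F(\vp)\Big),\qquad N=1+\|A\vp\|^2+\|f(\vp)\|^2 .
\]
By (A4), $\|\vp\|^2\le\delta N+C_\delta$ for every $\delta>0$. A bound of the same form follows for $\|\nabla\vp\|^2\le\|\vp\|\|A\vp\|$ and, by (A5), for $\int_\Omega|F(\vp)|$. Since
\[
\|w\|^2=N-1+2\int_\Omega f'(\vp)|\nabla\vp|^2\ge N-1-2C_1\|\nabla\vp\|^2,
\]
we obtain $\mathcal E\ge N/4-C$.

We have $\frac{d}{dt}\mathcal E=(\mu,\pat\vp)$. Testing the evolution equation with $\mu$ and the Brinkman equation with $\bv$ therefore gives
\[
\frac{d}{dt}\mathcal E+\|\nabla\mu\|^2+\eta\|\nabla\bv\|^2\le(S(\vp),\mu)+(\bg,\bv).
\]
Testing the evolution equation with $1$ gives $\frac d{dt}\int_\Omega\vp=-\sigma\int_\Omega\vp+\int_\Omega h(\vp)$, so $\int_\Omega\vp$ and $\int_\Omega S(\vp)$ are bounded. By (A5), $|f'|\le C(1+|f|)$. Hence the mean value $\bar\mu=|\Omega|^{-1}\int_\Omega(f'(\vp)+\nu)w$ satisfies $|\bar\mu|\le CN$. By Poincar\'e's inequality,
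\[
(S(\vp),\mu)=(S(\vp),\mu-\bar\mu)+\bar\mu\int_\Omega S(\vp)\le\tfrac12\|\nabla\mu\|^2+CN,\qquad
(\bg,\bv)\le\tfrac\eta2\|\nabla\bv\|^2+C\|\bg\|^2 .
\]
The initial energies are bounded because $\vp_0\in W$. Gronwall's lemma now bounds $\vp$ in $L^\infty(W)$, $\mu$ in $L^2(V)$ and $\bv$ in $L^2(\Vd)$. In particular, the approximate solution exists on $[0,T]$.

Next, $A^2\vp=\mu-\Pi_n\big(Af(\vp)+(f'(\vp)+\nu)w\big)$. Lemma \ref{lem:calc}(i) and (ii) give
\[
\|\vp\|_5\le C(1+\|\mu\|_1+\|\vp\|_3).
\]
The last term can be absorbed, since $\|\vp\|_3^3\le\|\vp\|_2^2\|\vp\|_5$. Thus $\vp$ is bounded in $L^2(D_5)$. The equations then bound $w$ in $L^2(D_3)$ and $\pat\vp$ in $L^2(D_{-1})$.

\textbf{Passage to the limit.} The approximate solutions are bounded in $\V_1$, so a subsequence converges weakly there. The nonlinear terms converge as in the proof of Lemma \ref{lem:weak}. The projections disappear when we test with a fixed $e_i$ and take $n\ge i$, and $\Pi_n\vp_0\to\vp_0$. The limit is therefore a weak solution, and it inherits the bound in $\V_1$.\qed

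\begin{thebibliography}{99}

\bibitem{AD} E.~Acosta and C.~Delgado, \emph{Fr\'echet vs.\ Carath\'eodory}, Amer. Math. Monthly \textbf{101} (1994), 332--338.

\bibitem{Amann} H.~Amann, \emph{Maximal regularity for nonautonomous evolution equations}, Adv. Nonlinear Stud. \textbf{4} (2004), 417--430.

\bibitem{ACFP} W.~Arendt, R.~Chill, S.~Fornaro and C.~Poupaud, \emph{$L^p$-maximal regularity for non-autonomous evolution equations}, J. Differential Equations \textbf{237} (2007), 1--26.

\bibitem{Bag} M.~Bag, \emph{Optimal control of a higher-order Cahn--Hilliard equation coupled with Brinkman equation}, arXiv:2512.07682 (2025).

\bibitem{CGSS25} P.~Colli, G.~Gilardi, A.~Signori and J.~Sprekels, \emph{On Brinkman flows with curvature-induced phase separation in binary mixtures}, arXiv:2509.20282 (2025).

\bibitem{CGSS26} P.~Colli, G.~Gilardi, A.~Signori and J.~Sprekels, \emph{Optimal velocity control of a Brinkman--Cahn--Hilliard system with curvature effects}, arXiv:2601.05820 (2026).

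\bibitem{ET} I.~Ekeland and R.~Temam, \emph{Convex Analysis and Variational Problems}, North-Holland, 1976.

\bibitem{HPUU} M.~Hinze, R.~Pinnau, M.~Ulbrich and S.~Ulbrich, \emph{Optimization with PDE Constraints}, Springer, 2009.

\bibitem{Lions} J.-L.~Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

\bibitem{LM} J.-L.~Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol.~I, Springer, 1972.

\bibitem{Simon} J.~Simon, \emph{Compact sets in the space $L^p(0,T;B)$}, Ann. Mat. Pura Appl. (4) \textbf{146} (1987), 65--96.

\bibitem{ST} J.~Sprekels and F.~Tr\"oltzsch, \emph{Sparse optimal control of a phase field system with singular potentials arising in the modeling of tumor growth}, arXiv:2005.02784 (2020).

\bibitem{Stadler} G.~Stadler, \emph{Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices}, Comput. Optim. Appl. \textbf{44} (2009), 159--181.

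\end{thebibliography}

\end{document}
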